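# Sharp thresholds for generic KKT conditions in convex vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In convex vector semi-infinite optimization, the extended Kuhn-Tucker constraint qualification yields Karush-Kuhn-Tucker multipliers provided that the active cone is closed. This paper determines when closedness can be dropped, at all properly efficient points at once, for almost every linear perturbation of the objectives. The constraints are fixed and form an arbitrary continuous convex system with compact index set. For $n\ge 3$ variables and $p\ge 2$ convex objectives with locally $\alpha$-Hölder gradients, this can be guaranteed if and only if
$$p\ \ge\ n-1+\frac{1+\alpha}{2\alpha}\,(n-2).$$
The threshold is $2n-3$ for locally Lipschitz gradients, and also for semi-algebraic, possibly non-smooth, data. No $p\ge2$ is enough for the class of all $\mathcal C^1$ convex objectives. The exact threshold in the Hölder classes is also found for each member of a chain of constraint qualifications leading from the extended Kuhn-Tucker one to the locally Farkas-Minkowski one.

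## 1 Introduction

This paper deals with the family of problems

$$P_C:\ \text{"min"}\ \ f(x)-Cx=\left(f_1(x)-c_1^\top x,\dots,f_p(x)-c_p^\top x\right)\quad\text{s.t. } g_t(x)\le 0,\ t\in T, \tag{1}$$

whose parameter is the matrix $C\in\mathbb R^{p\times n}$ with rows $c_1^\top,\dots,c_p^\top$. The functions $f_i,g_t:\mathbb R^n\to\mathbb R$ are convex, $T$ is a compact Hausdorff space, and $(t,x)\mapsto g_t(x)$ is continuous. Thus each $P_C$ is a convex vector semi-infinite optimization (SIO) problem in the sense of Goberna, Guerra-Vazquez and Todorov [10]. We write $P$ for the unperturbed problem, and assume that $p\ge2$ and that the common feasible set $X$ is non-empty.

For $\lambda\in\mathbb R^p$, $\lambda>0_p$ means that all components are positive, and $\lambda\ge0_p$ that they are non-negative and not all zero. Given $x\in X$, let $N(x)$ be the normal cone to $X$ at $x$, and let
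$$A(x):=\operatorname{cone}\Big(\bigcup_{t:\,g_t(x)=0}\partial g_t(x)\Big)\subset N(x)$$
be the *active cone*. By Geoffrion's theorem ([8], [10, Theorem 25]), $x$ is *properly efficient* for $P_C$ if and only if

$$0_n\in\sum_{i=1}^p\lambda_i\left(\partial f_i(x)-c_i\right)+N(x)\quad\text{for some }\lambda>0_p. \tag{2}$$

The *Karush-Kuhn-Tucker* condition replaces $N(x)$ with the cone that can be computed from the data:

$$(KKT)\qquad 0_n\in\sum_{i=1}^p\lambda_i\left(\partial f_i(x)-c_i\right)+A(x).$$

Passing from (2) to (KKT) requires a constraint qualification (CQ). The locally Farkas-Minkowski CQ (LFMCQ) states that $A(x)=N(x)$. The extended Kuhn-Tucker CQ (EKTCQ) amounts to $\operatorname{cl}A(x)=N(x)$. In [10, Theorem 29], EKTCQ is accompanied by the assumption that $A(x)$ is closed, and an example with a specially chosen objective shows that this assumption cannot simply be deleted.

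We ask whether it is needed for typical objectives. Call a CQ *generically sufficient* for $P$ if, for Lebesgue-almost every $C$, (KKT) holds with some $\lambda>0_p$ at *every* properly efficient point of $P_C$ which satisfies that CQ.

The answer depends on both the number and the smoothness of the objectives. For $0<\alpha\le1$, we write $f\in\mathcal C^{1,\alpha}$ when each $\nabla f_i$ exists and is $\alpha$-Hölder on bounded sets. We work with a chain
$$\text{LFMCQ}=\mathrm{CQ}(n)\Rightarrow \mathrm{CQ}(n-1)\Rightarrow\dots\Rightarrow \mathrm{CQ}(1)=\text{EKTCQ}.$$
The main result (Theorems 12 and 13) is that, for $1\le d\le n-1$, $\mathrm{CQ}(d)$ is generically sufficient for all problems with $f\in\mathcal C^{1,\alpha}$ if and only if

$$\frac{2\alpha}{1+\alpha}\;d\,(p+d-n)\ \ge\ n-d-1. \tag{3}$$

For instance, with three variables and $p\ge3$ objectives, closedness of the active cone can be dropped exactly when $\alpha\ge 1/(2p-5)$. The factor $2\alpha/(1+\alpha)$, in place of the $\alpha$ that a direct dimension count would give, is due to the convexity of the objectives. For semi-algebraic data and $p\ge n-d$, we also find the largest possible generic dimension of the set of points where (KKT) fails under $\mathrm{CQ}(d)$ (Theorem 14).

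In the scalar case the answer is known. Drusvyatskiy and Lewis [7, Corollary 3.5], building on [14] and [17], proved that almost every linear perturbation of a convex function has $0_n$ in the relative interior of the subdifferential at its minimizer, if there is one (see [3] for semi-algebraic programs). Hence EKTCQ is always generically sufficient when $p=1$. By (3), for $n\ge3$ this guarantee is lost with the second objective, and it returns when there are many.

In the vector case, the weakest CQs valid for *all* objectives are studied in [12] and [19] for finitely many smooth constraints, where the active cone is automatically closed. Linear vector SIO is treated in [9]. In [11], on convex systems that need not be continuous, the multiplier rule for weakly efficient points again assumes closedness. That paper also uses the requirement that the subgradients of the objectives span $\mathbb R^n$, which is the closest antecedent of our approach. For linear objectives and $p\ge n$ this requirement holds for almost every $C$, but for non-linear objectives it can fail persistently. We know of no published generic multiplier rule without closedness for non-linear vector SIO problems.

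Problems of the form (1) appear as robust counterparts of uncertain linear vector problems, where $C$ collects the nominal costs and the constraints are dictated by the uncertainty sets.

Section 2 contains auxiliary results. Section 3 defines $\mathrm{CQ}(d)$ and constructs the constraint systems used in all the counterexamples. Section 4 describes the normal cone at points without multipliers. Section 5 proves the main results and applies them to the robust counterpart.

## 2 Preliminaries

We denote by $\operatorname{ri}S$, $\operatorname{cl}S$ and $\operatorname{conv}S$ the relative interior, the closure and the convex hull of $S$, and by $\operatorname{cone}S$ the convex cone generated by $S\cup\{0_n\}$. The Jacobian matrix of $f$ is $\nabla f$. A *null* set is a set of Lebesgue measure zero.

For a convex set $S\subset\mathbb R^n$ and $v\in\mathbb R^n$, let $S^v$ be the set of maximizers of $v^\top(\cdot)$ on $S$. When non-empty, it is an *exposed face* of $S$, called a *facet* if its dimension is $\dim S-1$. If $S$ is a closed convex cone, then $S^v\neq\emptyset$ exactly when $v^\top(\cdot)\le 0$ on $S$, and then $S^v=S\cap v^\perp$. Given $v_1,v_2,\dots$, we put
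$$S^{(0)}:=S,\qquad S^{(j)}:=\big(S^{(j-1)}\big)^{v_j}.$$
For non-empty convex sets one has (see [18, Corollary 6.6.2] for the second identity)

$$(S_1+S_2)^v=S_1^v+S_2^v,\qquad \operatorname{ri}(S_1+S_2)=\operatorname{ri}S_1+\operatorname{ri}S_2. \tag{4}$$

The multifunction $v\mapsto S^v$ is monotone, and so is
$$H(x):=\sum_{i=1}^p\partial f_i(x)+N(x),\qquad x\in X.$$
We repeatedly use Minty's observation [16]:

$$G\text{ monotone}\ \Rightarrow\ \text{the sets } v+G(v)\text{ are pairwise disjoint}. \tag{5}$$

**Lemma 1** *A convex set has at most countably many facets.*

**Proof:** Working in its affine hull, we may suppose that the set $S$ is full-dimensional. As $v$ ranges over the unit vectors exposing facets, the sets $\mathbb R_{++}v+S^v$ have non-empty interior, and they are pairwise disjoint by (5). $\square$

**Lemma 2** *Let $0<\gamma\le1$ and $k\le\gamma q$. Assume that $\Gamma:\mathbb R^k\times\mathbb R^l\to\mathbb R^{l+q}$ satisfies, on each bounded set and for some constant $\kappa$,*
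$$\|\Gamma(s,\eta)-\Gamma(s',\eta')\|\le\kappa\left(\|s-s'\|^\gamma+\|\eta-\eta'\|\right).$$
*Then $\Gamma$ maps null sets to null sets.*

**Proof:** Take a cube of side $r\le1$ in a fixed bounded region. Subdividing only its first $k$ edges, we split it into at most $(2r^{1-1/\gamma})^k$ boxes whose first $k$ edges have length at most $r^{1/\gamma}$. The image of each box has diameter $O(r)$. So the image of the cube has measure $O(r^{k-k/\gamma+l+q})=O(r^{k+l})$, which is at most a constant times the volume of the cube. A bounded null set can be covered by such cubes with arbitrarily small total volume. $\square$

Under the opposite inequality, the graph of a Hölder function can meet all graphs that are nearly horizontal. The proof uses the covering argument familiar from the blenders of [4]. The map $\zeta$ will serve to store extra information.

**Lemma 3** *Let $0<\gamma\le1$, $0\le\gamma q<k$ and $I=[-\delta,\delta]^k$ with $\delta>0$. There exist $\varepsilon>0$, a compact set $E\subset I$, a $\gamma$-Hölder map $\beta:E\to\mathbb R^q$ and a continuous map $\zeta:E\to\{0,1\}^{\mathbb N}$ with the following property. For every $\chi\in\{0,1\}^{\mathbb N}$ and every $\Psi:I\to\mathbb R^q$ whose supremum norm and Lipschitz constant are at most $\varepsilon$, there is $y\in E$ such that*
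$$\beta(y)=\Psi(y)\quad\text{and}\quad\zeta(y)=\chi.$$
*If $q<k$, then $\beta$ can be taken linear.*

**Proof:** We use maximum norms and, after rescaling, take $\delta=1$. Let $0<\rho\le1/2$ and $\theta:=\rho^\gamma$. The cube $[-1,1]^q$ has a $\theta/2$-dense subset $\mathcal N$ with at most $(3/\theta)^q$ points. The cube $[-1/2,1/2]^k$ contains a grid of at least $(3\rho)^{-k}$ points at mutual distances at least $3\rho$. Since $\gamma q<k$, for $\rho$ small enough there is an injection $\iota$ of $\mathcal N\times\{0,1\}$ into this grid.

To each sequence $(w_j,\chi_j)_{j\ge0}$ in $\mathcal N\times\{0,1\}$ we associate
$$y:=\sum_{j\ge0}\rho^j\iota(w_j,\chi_j)\in I,\qquad \beta(y):=\sum_{j\ge0}\theta^jw_j,\qquad \zeta(y):=(\chi_j)_{j\ge0}.$$
Let $E$ be the compact set of all such $y$. If two sequences first differ at the index $j$, then
$$\|y-y'\|\ge3\rho^{j+1}-\sum_{i>j}\rho^i\ge\rho^{j+1},\qquad \|\beta(y)-\beta(y')\|\le\frac{2\theta^j}{1-\theta}.$$
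Hence $\beta$ and $\zeta$ are well defined, $\beta$ is $\gamma$-Hölder and $\zeta$ is continuous.

Put $\varepsilon:=\theta/2$ and let $\chi$ and $\Psi$ be given. Denote by $y^j$ and $\beta^j$ the sums of the terms of index less than $j$ in the two series. We choose $w_0,w_1,\dots$ so that $\|\Psi(y^j)-\beta^j\|\le\theta^j$ for all $j$. This holds for $j=0$. If it holds for $j$, some $w_j\in\mathcal N$ satisfies $\|\Psi(y^j)-\beta^j-\theta^jw_j\|\le\theta^{j+1}/2$. Moreover,
$$\|\Psi(y^{j+1})-\Psi(y^j)\|\le\varepsilon\rho^j\le\theta^{j+1}/2,$$
so the inequality holds for $j+1$. The limit of $y^j$ is the required point.

If $q<k$, take instead $E=[-1,1]^q\times E_0\times\{0_{k-q-1}\}$, where $E_0$ is the Cantor ternary set. Let $\beta(y)$ consist of the first $q$ coordinates, and let $\zeta(y)$ be the image of $y_{q+1}$ under a homeomorphism $E_0\to\{0,1\}^{\mathbb N}$. With $\varepsilon=1/2$, the contraction principle gives $y$. $\square$

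The last tool is an extension theorem of Azagra, Le Gruyer and Mudarra.

**Lemma 4** ([2]) *Let $0<\alpha\le1$, $S\subset\mathbb R^l$, $h:S\to\mathbb R$ and $\xi:S\to\mathbb R^l$. Suppose that, for some $\eta>0$,*
$$h(x')-h(x)-\xi(x)^\top(x'-x)\ge\eta\,\|\xi(x')-\xi(x)\|^{1+1/\alpha}\quad\text{for all }x,x'\in S.$$
*Then $h$ extends to a convex function of class $\mathcal C^{1,\alpha}$ on $\mathbb R^l$ whose gradient equals $\xi$ on $S$.*

## 3 Constraint qualifications

The *degree* of $u\in N(x)$ is the least $j\ge0$ such that $u\in\operatorname{ri}N(x)^{(j)}$ for some $v_1,\dots,v_j$. It is the singularity degree, in the sense of [20], of the smallest face containing $u$ (see also [15]). Every relative boundary point of a convex set lies in an exposed face of smaller dimension. So the degree is finite, and it is at most $n-1$ when $u\ne0_n$.

**Definition 5** *Let $1\le d\le n$. We say that $\mathrm{CQ}(d)$ holds at $x\in X$ if $A(x)$ contains every $u\in N(x)$ of degree less than $d$.*

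**Proposition 6** *At any $x\in X$, $\mathrm{CQ}(n)$ is equivalent to LFMCQ and $\mathrm{CQ}(1)$ is equivalent to EKTCQ.*

**Proof:** The first claim follows from the above bound on the degree and from $0_n\in A(x)$.

Since $A(x)$ is a convex subset of $N(x)$, the inclusion $\operatorname{ri}N(x)\subset A(x)$ is equivalent to $\operatorname{cl}A(x)=N(x)$. Let $\varphi:=\max_{t\in T}g_t$. By [10, Definition 13 and Lemma 3], EKTCQ states that $\{v:\varphi'(x;v)\le0\}$ is contained in the tangent cone to $X$ at $x$. If $\varphi(x)=0$, these two cones are the negative polars of $A(x)$ and $N(x)$, so EKTCQ also means $\operatorname{cl}A(x)=N(x)$. If $\varphi(x)<0$, then $x$ is interior to $X$ and both conditions hold. $\square$

The next example shows that each $\mathrm{CQ}(d)$ is strictly weaker than $\mathrm{CQ}(d+1)$. It also shows that the ray missing from the active cone can move with the point according to an arbitrary continuous function.

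**Example 7** Let $d\ge1$, $k\ge 0$ and $n=k+d+1$, and write $x=(y,z,\tau)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$. Let $E\subset\mathbb R^k$ be compact and non-empty, and let $\omega:E\to\mathbb R^d$ be continuous.

With $e_1,\dots,e_d$ the canonical basis of $\mathbb R^d$, put
$$B_j:=\{w\in\operatorname{span}\{e_1,\dots,e_j\}:\|w-e_j\|\le1\},\qquad K_j:=\operatorname{conv}(B_1\cup\dots\cup B_j),$$
and $K_0:=\{0_d\}$. A linear function which attains its maximum over $B_j$ at $0_d$ is a non-positive multiple of $w_j$ on $\operatorname{span}\{e_1,\dots,e_j\}$. Also, $w_j\ge0$ on $K_j$, with equality exactly on $K_{j-1}$. Therefore

$$K_{j-1}\text{ is the only proper exposed face of }K_j\text{ containing }0_d,\quad j=1,\dots,d. \tag{6}$$

Consider the strongly convex function
$$h(y,z):=\tfrac14\|y\|^2+\tfrac12\|z\|^2+\max_{w\in K_d}w^\top z+\max_{s\in E}\left\{\tfrac12s^\top y-\tfrac14\|s\|^2+\omega(s)^\top z\right\}.$$
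At $(y,0_d)$ with $y\in E$, the last maximum is attained only at $s=y$. Hence

$$\partial h(y,0_d)=\{y\}\times(\omega(y)+K_d),\qquad y\in E. \tag{7}$$

The conjugate $h^*$ is finite and continuous, with $|h^*(t)|=O(1+\|t\|^2)$. Let $\Sigma\subset\mathbb R^{n-1}$ be the graph of $\omega$, a compact set with empty interior. On the one-point compactification $T=\mathbb R^{n-1}\cup\{\infty\}$, define the affine functions
$$g_t(x):=\frac{\operatorname{dist}(t,\Sigma)}{(1+\|t\|^2)^2}\left(\tau+t^\top(y,z)-h^*(t)\right),\qquad g_\infty:=0.$$
Then $(t,x)\mapsto g_t(x)$ is continuous. As the complement of $\Sigma$ is dense, $X=\{x:\tau+h(y,z)\le0\}$. At interior points $A(x)=N(x)=\{0_n\}$, and at boundary points
$$N(x)=\operatorname{cone}\left(\partial h(y,z)\times\{1\}\right),\qquad A(x)=\operatorname{cone}\left((\partial h(y,z)\setminus\Sigma)\times\{1\}\right).$$

For $y\in E$, put
$$x_y:=(y,0_d,-h(y,0_d)),\qquad u_y:=(y,\omega(y),1).$$
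The subdifferentials of $h$ at distinct points are disjoint. So, by (7), LFMCQ holds at all feasible points other than the $x_y$. Since $0_d$ is an extreme point of $K_d$,

$$N(x_y)=\operatorname{cone}\left(\{y\}\times(\omega(y)+K_d)\times\{1\}\right),\qquad A(x_y)=N(x_y)\setminus\mathbb R_{++}u_y. \tag{8}$$

By (6), the degree of $u_y$ is $d$. Thus $\mathrm{CQ}(d)$ holds at every feasible point, while $\mathrm{CQ}(d+1)$ fails at each $x_y$. If $E$ is a cube and $\omega$ is linear, then $X$ is semi-algebraic.

## 4 Cone conditions

Let $Z_d(C)$ be the set of properly efficient points of $P_C$ at which $\mathrm{CQ}(d)$ holds and (KKT) fails for every $\lambda>0_p$. Then $\mathrm{CQ}(d)$ is generically sufficient exactly when $Z_d(C)=\emptyset$ for almost every $C$.

The first lemma applies the facial reduction of Borwein and Wolkowicz [5] to the objectives and the normal cone simultaneously.

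**Lemma 8** *If $x\in Z_d(C)$, there exist $D\in\{d,\dots,n-1\}$ and orthonormal vectors $v_1,\dots,v_D$ such that:*

*(i) $\dim H(x)^{(0)}>\dim H(x)^{(1)}>\dots>\dim H(x)^{(D)}\ge1$.*

*(ii) $v_j^\top c_i=v_j^\top\xi$ for all $\xi\in\partial f_i(x)^{(D)}$, $i=1,\dots,p$ and $j=1,\dots,D$.*

**Proof:** Put $S_i:=\partial f_i(x)-c_i$ and $N:=N(x)$. We choose the vectors successively, so that the convex set
$$R_j:=\sum_{i=1}^p\mathbb R_{++}S_i^{(j)}+N^{(j)}$$
contains $0_n$ and is orthogonal to $v_1,\dots,v_j$. For $j=0$ this is (2).

Suppose that $0_n\in R_j\setminus\operatorname{ri}R_j$. Then there is a unit vector $v_{j+1}\in\operatorname{span}R_j$ such that $v_{j+1}^\top(\cdot)\le0$ on $R_j$. The same inequality holds on each $S_i^{(j)}$ and on $N^{(j)}$, because these sets lie in $\operatorname{cl}R_j$. So, in a representation $0_n=\sum_i\lambda_i\xi_i+u$ of $0_n\in R_j$, every term is orthogonal to $v_{j+1}$. Consequently,
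$$S_i^{(j+1)}=S_i^{(j)}\cap v_{j+1}^\perp,\qquad N^{(j+1)}=N^{(j)}\cap v_{j+1}^\perp,\qquad 0_n\in R_{j+1}.$$
Since $v_{j+1}^\top(\cdot)$ does not vanish identically on $R_j$, it is non-constant on one of the sets $S_i^{(j)}$, $N^{(j)}$. By (4), it is non-constant on $H(x)^{(j)}$, so $\dim H(x)^{(j+1)}<\dim H(x)^{(j)}$.

The process therefore stops at some $D$ with $0_n\in\operatorname{ri}R_D$, and (ii) holds. By (4), there are $\lambda>0_p$ and $u\in\operatorname{ri}N^{(D)}$ with $0_n\in\sum_i\lambda_iS_i+u$. As (KKT) fails, $u\notin A(x)$. Hence $u\ne0_n$, which completes (i) and gives $D\le n-1$. By $\mathrm{CQ}(d)$, the degree of $u$ is at least $d$, so $D\ge d$. $\square$

For differentiable $f$, statement (ii) reads $(\nabla f(x)-C)v_j=0_p$. In particular, EKTCQ is generically sufficient if $f$ is linear and $p\ge n$.

For non-linear $f$, we have to measure the set of Jacobians at points where the normal cone is large. Slicing a resolvent is a standard way of parameterizing such points (see [1]). Including the objectives in the resolvent also improves the Hölder exponent of their gradients. Let
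$$J(s):=\operatorname*{argmin}_{x\in X}\Big\{\sum_{i=1}^pf_i(x)+\tfrac12\|x-s\|^2\Big\},\qquad s\in\mathbb R^n.$$
Denote by $\mathcal L_l$ the countable family of affine subspaces of $\mathbb R^n$ obtained by fixing $l$ coordinates at rational values.

**Lemma 9** *Let $f\in\mathcal C^{1,\alpha}$ and $\gamma:=2\alpha/(1+\alpha)$. Then:*

*(i) If $\dim N(x)\ge l$, then $x\in J(L)$ for some $L\in\mathcal L_l$.*

*(ii) $J$ is non-expansive, and $\nabla f\circ J$ is $\gamma$-Hölder on bounded sets.*

**Proof:** (i) The convex set $J^{-1}(x)=x+H(x)$ has dimension at least $l$. So its projection onto some $l$ coordinates has non-empty interior and contains a rational point.

(ii) Let $x=J(s)$, $x'=J(s')$ and $\mu_i:=(\nabla f_i(x)-\nabla f_i(x'))^\top(x-x')\ge0$. The monotonicity of $N$ gives
$$\|x-x'\|^2+\sum_{i=1}^p\mu_i\le(s-s')^\top(x-x').$$
Hence $\|x-x'\|\le\|s-s'\|$ and $\mu_i\le\|s-s'\|^2$.

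Let $s,s'$ vary in a bounded set, with $0<\|s-s'\|\le1$. For a unit vector $w$ and $0<r\le1$, convexity and the Hölder continuity of $\nabla f_i$ yield, for some constant $\kappa$,
$$f_i(x)+\nabla f_i(x)^\top(x'+rw-x)\le f_i(x'+rw)\le f_i(x')+r\nabla f_i(x')^\top w+\kappa r^{1+\alpha}.$$
Since $f_i(x')-f_i(x)\le\nabla f_i(x')^\top(x'-x)$, it follows that
$$r\left(\nabla f_i(x)-\nabla f_i(x')\right)^\top w\le\mu_i+\kappa r^{1+\alpha}\le\|s-s'\|^2+\kappa r^{1+\alpha}.$$
Taking $r=\|s-s'\|^{2/(1+\alpha)}$, we get $\|\nabla f_i(x)-\nabla f_i(x')\|\le(1+\kappa)\|s-s'\|^\gamma$. $\square$

We now give a sufficient condition for a point of Example 7 to belong to $Z_d(C)$. Let $k,d\ge1$, $m\ge0$, $n=k+d+1$ and $p=k+m+1$. Write $c_i=(a_i,b_i,r_i)\in\mathbb R^k\times\mathbb R^d\times\mathbb R$ and
$$\widetilde a_i:=a_i-(1+r_i)y.$$
Fix a matrix $C^0$ in which all $b_i=0_d$, all $r_i=1$, and $a_1,\dots,a_{k+1}$ are the vertices of a simplex with $0_k$ in its interior. Choose $I=[-\delta,\delta]^k$ and a compact cube $Q$ centered at $C^0$ so small that, for $(y,C)$ in a neighborhood of $I\times Q$, all $r_i$ are positive and $\widetilde a_1,\dots,\widetilde a_{k+1}$ are still the vertices of such a simplex.

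The vectors $(\widetilde a_i,r_i)$, $i\le k+1$, then form a basis of $\mathbb R^{k+1}$. Indeed, the coefficients of any non-trivial linear relation among $\widetilde a_1,\dots,\widetilde a_{k+1}$ have the same strict sign. So the equations

$$b_i=M\widetilde a_i+r_i\Phi\quad(i\le k+1),\qquad b_i=M\widetilde a_i+r_i\Phi+\Psi_i\quad(i>k+1) \tag{9}$$

determine $M\in\mathbb R^{d\times k}$, $\Phi\in\mathbb R^d$ and $\Psi=(\Psi_i)_{i>k+1}\in\mathbb R^{dm}$ as smooth rational functions of $(y,C)$. They vanish when $C=C^0$. By shrinking $Q$, we can therefore make the supremum norms and the Lipschitz constants of $\Phi(\cdot,C)$ and $\Psi(\cdot,C)$ on $I$ arbitrarily small, uniformly in $C\in Q$.

**Lemma 10** *Consider the constraints of Example 7 with $E\subset I$. Let $\beta=(\beta_i)_{i>k+1}:E\to\mathbb R^{dm}$, put $\beta_i:=0_d$ for $i\le k+1$, and assume that*

$$\nabla f_i(x_y)=(y,\beta_i(y),0),\qquad y\in E,\ i=1,\dots,p. \tag{10}$$

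*If $y\in E$ and $C\in Q$ satisfy*

$$\omega(y)=\Phi(y,C),\qquad\beta(y)=\Psi(y,C), \tag{11}$$

*then $x_y$ is properly efficient for $P_C$, and (KKT) fails at $x_y$ for every $\lambda\ge0_p$.*

**Proof:** By (9), (10) and (11), $c_i-\nabla f_i(x_y)=r_iu_y+(\widetilde a_i,M\widetilde a_i,0)$. Given $\lambda\ge0_p$, put $r:=\sum_i\lambda_ir_i>0$ and $\widetilde a:=\sum_i\lambda_i\widetilde a_i$. Then
$$\sum_{i=1}^p\lambda_i\left(c_i-\nabla f_i(x_y)\right)=ru_y+(\widetilde a,M\widetilde a,0).$$
By (8), this vector belongs to $N(x_y)$ if and only if $\widetilde a=0_k$. In that case it equals $ru_y\notin A(x_y)$, so (KKT) fails. On the other hand, $0_k$ is interior to the convex hull of the $\widetilde a_i$. So some $\lambda>0_p$ gives $\widetilde a=0_k$, and (2) holds. $\square$

## 5 KKT conditions

We begin with what holds for arbitrary convex objectives.

**Proposition 11** *If $n\ge2$, then $\mathrm{CQ}(n-1)$ is generically sufficient for every problem $P$.*

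**Proof:** If $x\in Z_{n-1}(C)$, Lemma 8 shows that $\dim H(x)=n$, that $v_1$ exposes a facet of $H(x)$, and that $v_1^\top c_1=\max_{\xi\in\partial f_1(x)}v_1^\top\xi$. By (5) and Lemma 1, there are only countably many such pairs $(x,v_1)$. Hence $C$ lies in a countable union of hyperplanes. $\square$

In the rest of the paper,
$$k:=n-d-1,\qquad m:=p+d-n,\qquad\gamma:=\frac{2\alpha}{1+\alpha},$$
so that (3) reads $\gamma dm\ge k$.

**Theorem 12** *Let $1\le d\le n-1$, $0<\alpha\le1$ and $f\in\mathcal C^{1,\alpha}$. If (3) holds, then $\mathrm{CQ}(d)$ is generically sufficient for $P$.*

**Proof:** By Proposition 11 we may assume that $k\ge1$, and then $m\ge1$.

Let $x\in Z_d(C)$, and keep the first $d$ vectors given by Lemma 8. As $H(x)$ is a translate of $N(x)$, we have $\dim N(x)\ge d+1$, and there is a vector $u$ such that

$$\begin{gathered}v_j^\top(\cdot)\text{ is non-positive and not identically zero on }N(x)\cap\{v_1,\dots,v_{j-1}\}^\perp,\quad j=1,\dots,d,\\ 0_n\ne u\in N(x)\cap\{v_1,\dots,v_d\}^\perp.\end{gathered} \tag{12}$$

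After a permutation of the coordinates, $\operatorname{span}\{v_1,\dots,v_d\}$ is the column space of a matrix
$$W(Y):=\begin{pmatrix}I_d\\Y\end{pmatrix},\qquad Y\in\mathbb R^{(n-d)\times d},$$
where $I_d$ is the identity matrix. There are finitely many permutations, so it suffices to treat one of them. Split $C=(C_1,C_2)$, with $C_1$ formed by the first $d$ columns. Lemma 8(ii) gives

$$C_1=\nabla f(x)W(Y)-C_2Y. \tag{13}$$

For $L\in\mathcal L_{d+1}$, an affine space of dimension $k$, we define two subsets of $L\times\mathbb R^{(n-d)\times d}$:

- $\Omega_L'$ consists of the pairs $(s,Y)$ such that $s$ lies in some member of $\mathcal L_{d+2}$.
- $\Omega_L''$ consists of the pairs $(s,Y)$ such that, for $x=J(s)$, one has $\dim N(x)=d+1$ and there are $v_1,\dots,v_d,u$ satisfying (12) and $W(Y)^\top u=0_d$.

Put $\Omega_L:=\Omega_L'\cup\Omega_L''$ and
$$\Gamma(s,Y,C_2):=\left(\nabla f(J(s))W(Y)-C_2Y,\ C_2\right).$$
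Each member of $\mathcal L_{d+2}$ is contained in a member of $\mathcal L_{d+1}$. So Lemma 9(i) and (13) show that

$$C\in\bigcup_{L\in\mathcal L_{d+1}}\Gamma\left(\Omega_L\times\mathbb R^{p\times(n-d)}\right). \tag{14}$$

We claim that $\Omega_L$ is null. This is clear for $\Omega_L'$, as the members of $\mathcal L_{d+2}$ have dimension $k-1$.

We next check that $\Omega_L''$ is measurable. The graph of $N$ is closed, and projections of $\sigma$-compact sets are $\sigma$-compact. Hence each of the following conditions defines a $\sigma$-compact set of tuples $(x,v_1,\dots,v_d)$: that $\dim N(x)\ge l$; that $v_j^\top(\cdot)$ takes a positive value on $N(x)\cap\{v_1,\dots,v_{j-1}\}^\perp$; and that it takes a negative value there. Since $J$ is continuous, $\Omega_L''$ is the projection of a Borel set, and so it is Lebesgue measurable [13, Theorem 21.10].

Now fix $s$ with $\dim N(J(s))=d+1$. In (12), each of the $d$ steps must pass to a facet, and the last face is one-dimensional. By Lemma 1, $u$ lies on one of countably many lines. For each of these lines, the equation $W(Y)^\top u=0_d$ defines a proper, possibly empty, affine subspace of matrices $Y$. So every section of $\Omega_L''$ at fixed $s$ is null, and Fubini's theorem proves the claim.

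Finally, $(Y,C_2)$ ranges over a space of dimension $l=(p+d)(n-d)$, and $pn=l+dm$. By Lemma 9(ii) and (3), Lemma 2 applies to $\Gamma$ with $q=dm$. Therefore the set in (14) is null. $\square$

Condition (3) cannot be weakened, for any values of the parameters.

**Theorem 13** *Let $p\ge2$, $1\le d\le n-1$ and $0<\alpha\le1$, and assume that (3) fails. Then there are a problem $P$, with $f\in\mathcal C^{1,\alpha}$ and affine constraints, and a non-empty open set of matrices $C$ such that:*

*(i) $\mathrm{CQ}(d)$ holds at every feasible point.*

*(ii) For each $C$ in that set, $P_C$ has a properly efficient point at which (KKT) fails for every $\lambda\ge0_p$.*

*If $d(p+d-n)<n-d-1$, the objectives can be taken convex quadratic.*

**Proof:** We have $k\ge1$, since $k=0$ gives $m=p-1\ge1$ and then (3) holds.

Assume first that $m\ge0$, and let $I$, $Q$, $\Phi$ and $\Psi$ be as in Section 4. Since $\gamma dm<k$, Lemma 3 with $q=dm$ provides $\varepsilon$, $E$, $\beta$ and $\zeta$. Shrink $Q$ so that, for all $C\in Q$, the supremum norm and the Lipschitz constant of $\Psi(\cdot,C)$ are at most $\varepsilon$. Take a continuous surjection $\pi:\{0,1\}^{\mathbb N}\to Q$ and define
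$$\omega(y):=\Phi\big(y,\pi(\zeta(y))\big),\qquad y\in E.$$
We use the constraints of Example 7 for this continuous function $\omega$, so (i) holds.

To construct $f_i$, prescribe at each point $(y,0_d)$, $y\in E$, the value $\frac12\|y\|^2$ and the vector $\xi_i(y):=(y,\beta_i(y))$. The left-hand side of the inequality in Lemma 4 is then $\frac12\|y'-y\|^2$. The map $\xi_i$ is $\gamma$-Hölder and $\gamma(1+1/\alpha)=2$, so the inequality holds for some $\eta>0$. The resulting convex $\mathcal C^{1,\alpha}$ functions, regarded as functions of $(y,z,\tau)$ which do not depend on $\tau$, satisfy (10). If $dm<k$, we take $\beta$ linear and use instead

$$f_i(x):=\tfrac12\|y\|^2+z^\top\beta_i(y)+\mu\|z\|^2, \tag{15}$$

which is convex for $\mu$ large enough.

Given $C\in Q$, choose $\chi$ with $\pi(\chi)=C$. By Lemma 3, there is $y\in E$ with $\beta(y)=\Psi(y,C)$ and $\zeta(y)=\chi$. Then $\omega(y)=\Phi(y,C)$. So (11) holds, and Lemma 10 gives (ii) on the interior of $Q$.

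Assume now that $m<0$. Apply the previous case in dimension $n'=p+d<n$, where the corresponding parameters are $m'=0$ and $k'=p-1\ge1$. Then add unconstrained variables $x''\in\mathbb R^{n-n'}$, and add $\frac12\|x''\|^2$ to every objective. The normal and active cones become $N(x)\times\{0\}$ and $A(x)\times\{0\}$, so (i) persists.

Let $c_i''$ be the new part of the $i$-th row of $C$, chosen arbitrarily. If $x$ satisfies (2) with $\lambda>0_p$ in the smaller problem, then so does $(x,x'')$ in the larger one, where $x''=\sum_i\lambda_ic_i''/\sum_i\lambda_i$. Since (KKT) at $(x,x'')$ implies (KKT) at $x$, (ii) persists as well. $\square$

For semi-algebraic data no differentiability is needed, and the exceptional points can be measured exactly. We use the following facts [6, Chapters 2 and 4]. Sets defined by first-order formulas from semi-algebraic sets are semi-algebraic. Semi-algebraic maps do not increase dimension, and injective ones preserve it. Given a semi-algebraic set and a projection, the points whose fiber has dimension $l$ form a semi-algebraic set $S$, and the union of these fibers has dimension $\dim S+l$.

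**Theorem 14** *Let $1\le d\le n-1$, $p\ge n-d$ and $\Delta(d):=(d+1)(n-d-1)-dp$.*

*(i) If $f$ and $X$ are semi-algebraic, then, for almost every $C$, $Z_d(C)$ is contained in a semi-algebraic set of dimension at most $\Delta(d)$. In particular, $\mathrm{CQ}(d)$ is generically sufficient if $\Delta(d)<0$.*

*(ii) If $\Delta(d)\ge0$, there is a problem with convex quadratic objectives, affine constraints and semi-algebraic $X$ such that $\mathrm{CQ}(d)$ holds on $X$ and, for all $C$ in a non-empty open set, $Z_d(C)$ contains a semi-algebraic set of dimension $\Delta(d)$.*

**Proof:** (i) Let $G$ be a monotone semi-algebraic multifunction from a linear subspace $V$ to a translate of $V$. By (5), the map $(v,w)\mapsto v+w$ is injective on its graph, so the graph has dimension at most $\dim V$. Hence

$$\dim\{v\in V:\dim G(v)\ge l\}\le\dim V-l. \tag{16}$$

For $d\le D\le n-1$, let $\mathcal F_D$ be the semi-algebraic set of tuples $(x,v_1,\dots,v_D)$ such that $x\in X$, the $v_j$ are orthonormal, and
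$$\dim H(x)^{(j)}\ge D+1-j,\qquad j=0,\dots,D.$$
By (16) with $G=H$, the point $x$ ranges over a set of dimension at most $n-D-1$.

Fix $x,v_1,\dots,v_{j-1}$. The set $H(x)^{(j-1)}$ lies in a translate of $V=\{v_1,\dots,v_{j-1}\}^\perp$, which has dimension $n-j+1$. By (16) with $G(v)=(H(x)^{(j-1)})^v$, the vector $v_j$ belongs to a cone of dimension at most $n-D$. Being a unit vector, it ranges over a set of dimension at most $n-D-1$. Thus
$$\dim\mathcal F_D\le(D+1)(n-D-1).$$

For each tuple in $\mathcal F_D$, condition (ii) of Lemma 8 prescribes $Cv_1,\dots,Cv_D$, which confines $C$ to an affine subspace of codimension $pD$. So the tuples $(C,x,v_1,\dots,v_D)$ obtained in this way form a semi-algebraic set of dimension at most $pn+\Delta(D)$. For almost every $C$, its fiber has dimension at most $\Delta(D)$, and it is empty if $\Delta(D)<0$. By Lemma 8, the projections of these fibers onto the $x$-space cover $Z_d(C)$. It remains to observe that
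$$\Delta(D)=p-1-D-(D+1)(p+D-n)$$
decreases for $D\ge d\ge n-p$.

(ii) Here $m\ge0$ and $\Delta(d)=k-d(m+1)$. In the setting of Lemma 10, take $E=I$ and write $y=(y',y'')\in\mathbb R^{d(m+1)}\times\mathbb R^{\Delta(d)}$. Define $(\omega(y),\beta(y)):=y'$ and use the objectives (15). Then $X$ is semi-algebraic, and (11) becomes
$$y'=(\Phi,\Psi)(y',y'',C).$$
If $Q$ is small enough, the right-hand side is a contraction of $[-\delta,\delta]^{d(m+1)}$ for each $C\in Q$ and each $y''\in[-\delta,\delta]^{\Delta(d)}$. So there is exactly one solution $y'$ for each $y''$. The corresponding points $x_y$ form a semi-algebraic set of dimension $\Delta(d)$, which is contained in $Z_d(C)$ by Lemma 10. $\square$

For $d\ge2$, the regularity of the feasible set can change the threshold. If $n=6$ and $p=5$, then $\mathrm{CQ}(2)$ is generically sufficient for semi-algebraic data, by Theorem 14. By Theorem 13, it need not be so for quadratic objectives with arbitrary constraints. For $d=1$ this difference disappears, and we obtain the answer to the question raised in Section 1.

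**Corollary 15** *Let $n\ge3$ and $p\ge2$.*

*(i) EKTCQ is generically sufficient for all problems with $f\in\mathcal C^{1,\alpha}$ if and only if $p\ge n-1+\frac{1+\alpha}{2\alpha}(n-2)$.*

*(ii) EKTCQ is generically sufficient for all problems with $f\in\mathcal C^{1,1}$ if and only if $p\ge2n-3$. The same is true for the class of problems with $f$ and $X$ semi-algebraic, and for its subclass with quadratic objectives.*

*(iii) For every $p\ge2$, there is a problem with continuously differentiable objectives for which neither EKTCQ nor $\mathrm{CQ}(n-2)$ is generically sufficient.*

**Proof:** (i) Combine Proposition 6 with Theorems 12 and 13 for $d=1$.

(ii) The first assertion is (i) with $\alpha=1$. Since $\Delta(1)=2n-4-p$, Theorem 14 proves the others when $p\ge n-1$. If $p<n-1$, apply Theorem 14(ii) in dimension $p+1$, where $\Delta(1)=p-2\ge0$, and add variables as in the proof of Theorem 13.

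(iii) For $d=n-2$, the right-hand side of (3) equals $1$, so (3) fails for $\alpha$ small enough. The problem given by Theorem 13 satisfies $\mathrm{CQ}(n-2)$, and hence EKTCQ, at every feasible point. $\square$

**Example 16** Consider the robust counterpart of [10, Example 30]. Its objectives are $\overline c_i^\top x+\varepsilon\|x\|$, with $\varepsilon>0$. Its constraints are $a^\top x\ge b$ for all $(a,b)$ in an arbitrary compact set. This is $P_C$ with $f_i=\varepsilon\|\cdot\|$ and $c_i=-\overline c_i$. Assume that $n\ge3$ and $p\ge2n-3$.

For $r>0$, replace $\|x\|$ with $\|x\|^2/(2r)+r/2$ on the ball $\|x\|\le r$. The new objectives are convex and of class $\mathcal C^{1,1}$, and neither (2) nor (KKT) changes outside that ball. Applying Corollary 15(ii) with $r=1,1/2,1/3,\dots$, we get $Z_1(C)\subset\{0_n\}$ for almost every $C$.

If $0_n\in Z_1(C)$, Lemma 8 gives a unit vector $v$ with $c_i^\top v=\varepsilon$ for all $i$. The matrices with this property form a semi-algebraic set of dimension at most $(n-1)+p(n-1)$, which is less than $pn$ because $p\ge n$.

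Hence, for almost all nominal costs $\overline c_1,\dots,\overline c_p$, a robust feasible point satisfying EKTCQ is properly efficient if and only if it satisfies (KKT) with some $\lambda>0_p$, whether or not its active cone is closed.
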